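# The Condition Number of Zero-Sum Games Between Cooperative and Adversarial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth zero-sum games range from purely cooperative ones, which split into two minimization problems, to purely adversarial ones. If the players have condition numbers $\kappa_x\ge\kappa_y$, the optimal gradient complexity is $\sqrt{\kappa_x}$ without interaction and $\sqrt{\kappa_x\kappa_y}$ with unrestricted interaction. We study the games in between, indexed by the half-angle $\theta$ of a sector containing the numerical range of the Jacobian. Quadratic games have complexity $\sqrt{\kappa_x}$ for every fixed $\theta<\pi/2$. We prove that on nonlinear games, every deterministic method needs order
$$\sqrt{\kappa_x\,\kappa_y^{\tan^2(\theta/2)}}$$
gradients per digit of accuracy. A momentum method with a different fractional order for each player attains this bound when $\log\kappa_y\lesssim(\log\kappa_x)^{2/3}$. For equal condition numbers, the lower bound is $\kappa^{1/(1+\cos\theta)}$, and we show that the optimal exponent at small angles is $\frac12+\tilde\Theta(\theta^2)$. This is polynomially faster than every simultaneous method whose coefficients are shared by the players.

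## 1 INTRODUCTION

In convex minimization, one number determines the speed of the best gradient method, and quadratic functions already exhibit the worst case up to constants. Much of the theory of differentiable games follows the same plan: linearize the dynamics, locate the eigenvalues, and tune the method accordingly.

Gidel et al. (2019) used this approach to study momentum on games *between* the purely cooperative and the purely adversarial. Their computations (Appendix B of their paper) led them to suggest a condition number with several ingredients, reflecting both the conditioning of the players and the strength of their conflict. Later work developed the linear theory (Azizian et al., 2020) and settled the case of unrestricted interaction (Kovalev and Gasnikov, 2022).

We consider nonlinear games in which the interaction is bounded relative to the players' own curvatures. This bound is an angle $\theta\in(0,\pi/2)$. The quantity that governs these games is
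$$\kappa_\theta:=\sqrt{\kappa_x\,\kappa_y^{\,r}},\qquad r:=\tan^2(\theta/2).\tag{1}$$
Our contributions are the following.

- We prove in §4 that every deterministic method needs $\Omega(\kappa_\theta\log(1/\epsilon))$ gradients. Every quadratic game in the same class can be solved at the rate $\sqrt{\kappa_x}$. Linearization therefore predicts the wrong exponent at every positive angle.
- We show in §5 that $\kappa_\theta$ is the optimal rate, up to a factor depending only on $\theta$, when one player is much better conditioned than the other. In particular, the exponent $r$ in (1) cannot be increased.
- We show in §6 that at small angles the optimal exponent of $\kappa_y$ is $\tilde\Theta(\theta^2)$ for all pairs of condition numbers. When the two are comparable, we do not determine the exact exponent.

| Games | Method | Gradients per digit | |
|---|---|---|---|
| Quadratic | Alternating | $O_\theta(\sqrt{\kappa_x})$ | Prop. 2 |
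| Quadratic, $\kappa_x=\kappa_y=\kappa$ | Simultaneous, shared coefficients | $\Omega(\kappa^{1/2+\theta/(2\pi)})$ | Prop. 3 |
| Nonlinear | Any deterministic | $\Omega(\kappa_\theta)$ | Thm. 1 |
| Nonlinear, $\kappa_y=\kappa_x^\nu$, $\nu\le\frac14$ | Fractional momentum | $O_\theta(\kappa_\theta\,\kappa_y^{5r\nu^2/2})$ | Thm. 2 |
| Nonlinear, $\kappa_x=\kappa_y=\kappa$, small $\theta$ | Recursive best responses | $O_\theta(\kappa^{1/2+C\theta^2\log(1/\theta)})$ | Thm. 3 |

**Outline.** §2 defines the angle and the complexity measure. §3 records what happens on quadratic games. §4 presents the lower bound, and §5 and §6 present the two algorithms. §7 discusses earlier work. Auxiliary lemmas are in §A and all proofs are in §B.

## 2 BACKGROUND

**Notation.** Norms are Euclidean. $C$ denotes a universal constant. $C_\theta$, $O_\theta$ and $\Theta_\theta$ allow dependence on $\theta$ only. Throughout, $\theta\in(0,\pi/2)$ and
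$$c=\cos\theta,\qquad a=1+c,\qquad b=1-c,\qquad r=b/a=\tan^2(\theta/2).$$
We write $z=(x,y)$, where $x$ minimizes and $y$ maximizes. The vector field of a differentiable function $f$ is $F=(u,w):=(\nabla_xf,-\nabla_yf)$.

**The angle of a game.** For two points $z,z'$, set
$$P_x=\langle u(z')-u(z),x'-x\rangle,\qquad P_y=\langle w(z')-w(z),y'-y\rangle .$$
The function $f$ is convex–concave exactly when $P_x+P_y\ge0$ for all pairs. We say that $f$ *has angle $\theta$* if, for all pairs,
$$P_x+rP_y\ge0\qquad\text{and}\qquad rP_x+P_y\ge0 .\tag{2}$$
Thus the game stays monotone when the players are reweighted by any ratio between $r$ and $1/r$. The name comes from the following equivalence.

**Proposition 1.** *Let $\nabla f$ be Lipschitz, and write $\nabla F=\begin{bmatrix}H_x&B\\-B^\top&H_y\end{bmatrix}$ almost everywhere. The following are equivalent.*

1. *$f$ has angle $\theta$.*
2. *Almost everywhere, $H_x,H_y\succeq0$ and $(\xi^\top B\eta)^2\le\tan^2\theta\;(\xi^\top H_x\xi)(\eta^\top H_y\eta)$ for all $\xi,\eta$.*
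3. *Almost everywhere, the numerical range of $\nabla F$ lies in the closed sector $|\arg\lambda|\le\theta$.*

The limit $\theta=0$ gives separable games, and the limit $\theta=\pi/2$ gives all convex–concave games. The condition is preserved by sums and by linear changes of variables within each player. The game
$$\alpha\|D^{1/2}x\|^2+(1-\alpha)x^\top Ay-\alpha\|D^{1/2}y\|^2$$
of Gidel et al. (2019) has $\tan\theta=\frac{1-\alpha}{2\alpha}\|D^{-1/2}AD^{-1/2}\|$.

**Problem class.** For $\kappa_x\ge\kappa_y\ge1$, let $\mathcal G(\theta,\kappa_x,\kappa_y)$ consist of the games, in any finite dimension,
$$\min_x\max_y\ \mathcal L(x,y)=f(x,y)+\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2 ,\tag{3}$$
where $f$ has angle $\theta$, $\nabla f$ is $L$-Lipschitz, $\mu_x=L/\kappa_x$ and $\mu_y=L/\kappa_y$. Such a game has a unique equilibrium $z^*$.

A method knows the parameters and may query the gradient at arbitrary points. Let $N(\epsilon)$ be the least number of queries with which a deterministic method guarantees $\|z-z^*\|\le\epsilon\|z^*\|$ on the whole class. The optimal number of *gradients per digit* is
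$$\mathcal T(\theta,\kappa_x,\kappa_y):=\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)} .$$
The worst game may depend on $\epsilon$, so this is a global measure of complexity.

## 3 QUADRATIC GAMES

The two propositions in this section follow from classical linear theory and serve as points of comparison. First, when the players take turns, the angle affects only the constant.

**Proposition 2.** *On the quadratic games in $\mathcal G(\theta,\kappa_x,\kappa_y)$, damped alternating best responses reach relative accuracy $\epsilon\le\frac12$ with $O_\theta(\sqrt{\kappa_x}\log(\kappa_x/\epsilon))$ gradients.*

Next, let $v$ be the vector field of $\mathcal L$. Call a method *simultaneous with shared coefficients* if $z_0=0$ and $z_t\in\operatorname{span}\{v(z_0),\dots,v(z_{t-1})\}$. Examples are extragradient and simultaneous momentum of either sign, with any schedule common to both players.

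**Proposition 3.** *For every $N$, some quadratic game in $\mathcal G(\theta,\kappa,\kappa)$ with $z^*\ne0$ forces every such method to satisfy*
$$\|z_N-z^*\|\ge\exp\!\big(-3N\kappa^{-\pi/(2\pi-2\theta)}\big)\,\|z^*\| .$$

The exponent $\pi/(2\pi-2\theta)$ is at least $\frac12+\frac\theta{2\pi}$.

## 4 A LOWER BOUND FOR NONLINEAR GAMES

Prop. 2 suggests that a game with $\theta<\pi/2$ is no harder than minimization. Our main result shows that this fails for nonlinear games.

**Theorem 1.** *Suppose $\kappa_\theta\ge400$. For every deterministic method making $N$ queries, there is a game in $\mathcal G(\theta,\kappa_x,\kappa_y)$ with $x^*,y^*\ne0$ on which its output $(x,y)$ satisfies*
$$\min\left\{\frac{\|x-x^*\|}{\|x^*\|},\frac{\|y-y^*\|}{\|y^*\|}\right\}\ge\frac15\exp\Big(-\frac{500N}{\kappa_\theta}\Big).$$
*In particular, $\mathcal T\ge\kappa_\theta/500$.*

For $\kappa_x=\kappa_y=\kappa$, the bound is $\kappa^{1/(1+\cos\theta)}$. At $\theta=\pi/3$, for example, quadratic games cost $\kappa^{1/2}$ and nonlinear games cost at least $\kappa^{2/3}$. As $\theta\to\pi/2$, the exponent of the ratio tends to $\frac12$. This is the largest possible value, since extragradient needs $O(\kappa)$ gradients per digit.

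The hard game is built from the function
$$\psi(s,t)=s_+^{\,1+\cos\theta}\;t^{\,1-\cos\theta},\qquad t\ge0,\tag{4}$$
whose Hessian satisfies the bound in Prop. 1 with equality. Each player owns a chain of coordinates. In a link of that chain, $s$ is a difference of the player's neighboring coordinates and $t$ is a coordinate of the opponent. A link therefore transmits force only where the opponent has already arrived.

The links are quadratic at $\theta=0$, as in Nesterov's worst-case function, and bilinear on $s>0$ at $\theta=\pi/2$. In between, they are very stiff when $s\ll t$, which spreads the equilibrium over about $\kappa_\theta$ coordinates. We remove the unbounded stiffness by taking a Moreau envelope. The main step is to show that a gradient of this envelope still reveals only three new coordinates per player.

## 5 FRACTIONAL MOMENTUM

We now give a method that matches Thm. 1. It uses one gradient per iteration. Each player takes a weighted sum of past gradients, and the two players use different weights.

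Fix a time constant $\tau\ge2$ and a parameter $\varphi\in(0,\pi/4]$. The orders of the two players are
$$\alpha_x=2-\frac2\pi\arctan(r\tan\varphi),\qquad\alpha_y=\frac{2\varphi}\pi .\tag{5}$$
Define
$$G_x(\zeta)=\zeta^{-\alpha_x}\Big(1+\frac\zeta c\Big)-\Big(1+\frac1c\Big)\zeta,\qquad G_y(\zeta)=\zeta^{-\alpha_y}-\zeta .$$
Put $\rho=1-1/\tau$ and expand $G_x(1-\rho s)=\sum_{j\ge1}g^x_js^j$ and $G_y(1-\rho s)=\sum_{j\ge1}g_j^ys^j$. Starting from $z_0=0$, the method is
$$x_t=-\eta_x\sum_{j=1}^tg^x_j\,\nabla_xf(z_{t-j}),\qquad y_t=\eta_y\sum_{j=1}^tg^y_j\,\nabla_yf(z_{t-j}),\tag{6}$$
with $\eta_x=1/(\mu_xG_x(1/\tau))$ and $\eta_y=1/(\mu_yG_y(1/\tau))$.

A player of order $\alpha$ handles a condition number of about $\tau^\alpha$ in time $\tau$. Order 2 corresponds to Nesterov acceleration. For small $\varphi$, (5) reads $\alpha_x\approx2-r\alpha_y$. Each unit of order given to the second player thus costs the first player $r$ units, which is the trade-off in (1).

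**Theorem 2.** *Let $\kappa_y=\kappa_x^\nu$ with $0\le\nu\le\frac14$. There are $\varphi$ and*
$$\tau\le C_\theta\,\kappa_\theta\,\kappa_y^{5r\nu^2/2}$$
*such that, on every game in $\mathcal G(\theta,\kappa_x,\kappa_y)$, the iterates (6) satisfy*
$$\|z_t-z^*\|\le C_\theta\,\tau^6e^{-t/(2\tau)}\,\|z^*\| .$$

The extra factor $\kappa_y^{5r\nu^2/2}$ is bounded when $\nu^2\log\kappa_y\le1$. Together with Thm. 1, this gives the following.

**Corollary 1.** *If $\kappa_\theta\ge400$, $\kappa_y\le\kappa_x^{1/4}$ and $\log\kappa_y\le(\log\kappa_x)^{2/3}$, then*
$$\mathcal T(\theta,\kappa_x,\kappa_y)=\Theta_\theta\Big(\sqrt{\kappa_x\,\kappa_y^{\tan^2(\theta/2)}}\Big).$$

## 6 RECURSIVE BEST RESPONSES

When the condition numbers are comparable, both players need an order close to 2, which (5) does not allow. We instead let the players take turns optimizing against a frozen opponent.

A best response can be misleading in a nonlinear game, because a small move of the opponent can change a player's curvature. Inequality (2) limits this effect. Lem. 6 shows that best responses are accurate for condition numbers up to $e^{\Omega(1/\theta^2)}$, provided they start from a point with a small gradient. Applying this fact recursively gives the next result.

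**Theorem 3.** *There are universal constants $\theta_0,C>0$ such that, for $\theta\le\theta_0$, a deterministic method reaches relative accuracy $\epsilon\le\frac12$ on $\mathcal G(\theta,\kappa,\kappa)$ with*
$$O_\theta\big(\kappa^{1/2+C\theta^2\log(1/\theta)}\log(1/\epsilon)\big)$$
*gradients.*

For small $\theta$, this global guarantee on nonlinear games is polynomially better than what the methods of Prop. 3 achieve on quadratic ones. The three theorems together cover all pairs of condition numbers.

**Corollary 2.** *For $\theta\le\theta_0$ and all $\kappa_x\ge\kappa_y$ with $\kappa_\theta\ge400$,*
$$\tfrac1{500}\sqrt{\kappa_x}\;\kappa_y^{\theta^2/8}\ \le\ \mathcal T(\theta,\kappa_x,\kappa_y)\ \le\ C_\theta\sqrt{\kappa_x}\;\kappa_y^{C\theta^2\log(1/\theta)} .$$

## 7 RELATED WORK

**Spectral analysis of games.** After Gidel et al. (2019), Azizian et al. (2020) described optimal local rates through the shape of the spectrum. Prop. 3 is an instance of that theory. Shugart and Altschuler (2025) showed that, on quadratic problems, treating the players differently improves on the best variational-inequality methods. Shugart et al. (2026) proved global convergence of alternating negative momentum, with complexity $O(\kappa\log(1/\epsilon))$.

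**Minimax complexity.** Without an angle condition, the optimal complexity is $\sqrt{\kappa_x\kappa_y}$ (Ibrahim et al., 2020; Lin et al., 2020; Zhang et al., 2022; Kovalev and Gasnikov, 2022). These lower bounds use quadratic games, so by Prop. 2 their constructions cannot give Thm. 1.

Wang and Li (2020) assume separate bounds on the norms of the Hessian blocks. They use alternating best responses under weak coupling, and obtain a better bound for quadratics than for general functions. That gap is the subject of the recent preprint arXiv:2612.50851. Our condition is of a different kind: it compares the blocks direction by direction, and allows all of them to have norm of order $L$. Lee et al. (2026) accelerate monotone problems when a potential component has its own oracle, which we do not assume.

**Related conditions and techniques.** Sector conditions go back to the theory of angle-bounded operators (Baillon and Haddad, 1977), and monotonicity with weighted players to Rosen (1965). Sherman (2017) bounds an interaction by the curvature of a known regularizer.

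The lower bound uses the resisting oracle of Nemirovski and Yudin (1983) and the chain argument of Nesterov (2004). Guzmán and Nemirovski (2015) also obtain hard smooth instances by smoothing.

The proof of Thm. 2 uses the multiplier method (Zames and Falb, 1968; Lessard et al., 2016), which Zhang et al. (2021) applied to games. Its finite-horizon step follows an idea of Seiler (2015), and its weights are of the type studied by Lubich (1986). The proof of Thm. 3 uses regularization to make gradients small, as in Allen-Zhu (2018).

## 8 CONCLUSION

For nonlinear zero-sum games, the strength of the conflict enters the exponent of the condition number. The exponent $\tan^2(\theta/2)$ connects the known cooperative and adversarial rates, and no quadratic game exhibits it. We proved that it is necessary for all pairs of condition numbers, and sufficient when they are far apart.

Three questions remain open. We do not know whether $\kappa^{1/(1+\cos\theta)}$ is attainable when $\kappa_x=\kappa_y=\kappa$. Our lower bound covers deterministic methods only. Finally, we have not determined how the constants in the upper bounds must depend on $\theta$.

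## A LEMMAS AND DEFINITIONS

Let $g$ be continuous and convex–concave on a product of nonempty closed convex sets. Its *envelope with parameter $L$* is
$$\hat g(X,Y)=\min_x\max_y\ g(x,y)+\frac L2\|x-X\|^2-\frac L2\|y-Y\|^2 .$$
For each $Z=(X,Y)$, this problem has a unique saddle point $z(Z)$. The envelope is differentiable, with vector field $\hat F(Z)=L(Z-z(Z))$. This field is the Yosida approximation of the maximal monotone operator associated with $g$ (Rockafellar, 1970), so it is $L$-Lipschitz.

The first lemma says that envelopes preserve the angle.

**Lemma 1.** *If (2) holds with the points $z(Z)$ and the vectors $\hat F(Z)$, then $\hat g$ has angle $\theta$. This applies in particular when $g$ is defined everywhere and has angle $\theta$.*

*Proof.* Since $Z=z(Z)+\hat F(Z)/L$, replacing $z(Z)$ by $Z$ adds $\|\Delta u\|^2/L$ to $P_x$ and $\|\Delta w\|^2/L$ to $P_y$. In the particular case, $\hat F(Z)$ is the vector field of $g$ at $z(Z)$. ∎

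The second lemma bounds increments of $f$ and of $F$.

**Lemma 2.** *Let $f$ have angle $\theta$ and an $L$-Lipschitz gradient. Then for all $z,z'$,*
$$f(z')-f(z)\le\langle u(z'),x'-x\rangle-\langle w(z),y'-y\rangle+\frac b{2c}(P_x+P_y),\tag{7}$$
$$P_x+P_y\ge\frac{c^2}L\|F(z')-F(z)\|^2 .\tag{8}$$

*Proof.* Along $z_s=z+s(z'-z)$, set $U_s=\langle u(z_s),x'-x\rangle$ and $W_s=\langle w(z_s),y'-y\rangle$. By (2), both $aU_s+bW_s$ and $bU_s+aW_s$ are nondecreasing. Since $a-b=2c$,
$$\frac d{ds}f(z_s)=U_s-W_s\le\frac{(aU_1+bW_1)-(bU_0+aW_0)}{2c}.$$
The last expression equals the right side of (7). Integrating gives (7).

For (8), we may mollify and assume that $f$ is smooth. By Prop. 1, $\nabla F=H^{1/2}(I+S)H^{1/2}$, where $H=\operatorname{diag}(H_x,H_y)\preceq LI$ and $S$ is skew-symmetric with $\|S\|\le\tan\theta$. Hence
$$\|\nabla F\,\xi\|^2\le L(1+\tan^2\theta)\,\xi^\top\nabla F\,\xi .$$
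Integrate along the segment and apply Jensen's inequality. ∎

The third lemma is Proposition 4 of Schmidt et al. (2011), specialized to bounded errors.

**Lemma 3.** *Let $h$ be $\sigma$-strongly convex with a $Q\sigma$-Lipschitz gradient. Run Nesterov's constant-momentum method with gradient errors of norm at most $e$. Its iterates satisfy*
$$\sqrt{h(x_t)-\min h}\le(1-Q^{-1/2})^{t/2}\sqrt{2(h(x_0)-\min h)}+2e\sqrt{2Q/\sigma}.$$
*Its queries have the form $x_t+\beta(x_t-x_{t-1})$ with $\beta\in[0,1]$.*

## B PROOFS OF THE THEOREMS AND PROPOSITIONS

### B.1 Proof of Prop. 1

The infinitesimal form of $aP_x+bP_y\ge0$ is
$$a\,\xi^\top H_x\xi+b\,\eta^\top H_y\eta+2c\,\xi^\top B\eta\ge0 .$$
Optimizing over the scale and sign of $\eta$ shows that this is equivalent to condition 2, because $ab/c^2=\tan^2\theta$. Exchanging $a$ and $b$ gives the same condition. The infinitesimal inequalities imply (2) by mollification and integration along segments.

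For a complex vector $(\xi,\eta)$, the quadratic form of $\nabla F$ equals
$$\xi^*H_x\xi+\eta^*H_y\eta+2i\,\Im(\xi^*B\eta).$$
Taking $\xi$ real and $\eta$ imaginary shows that 3 implies 2. Conversely, condition 2 gives $B=H_x^{1/2}EH_y^{1/2}$ with $\|E\|\le\tan\theta$, which implies 3. ∎

### B.2 Proof of Prop. 2

Translate the equilibrium to $0$, and set $P=H_x+\mu_xI$ and $R=H_y+\mu_yI$. The best responses are $x\mapsto R^{-1}B^\top x$ and $y\mapsto-P^{-1}By$. By Prop. 1, both have norm at most $\tan\theta$ with respect to $\|\cdot\|_P$ and $\|\cdot\|_R$. Consider the round
$$y^+=R^{-1}B^\top x,\qquad x^+=(1-c^2)x-c^2P^{-1}By^+ .$$
The matrix $P^{-1}BR^{-1}B^\top$ is $P$-self-adjoint with spectrum in $[0,\tan^2\theta]$. Hence $\|x^+\|_P\le(1-c^2)\|x\|_P$. The round therefore contracts the norm $\|x\|_P+\frac{c^2}{2\tan\theta}\|y\|_R$ by the factor $1-c^2/2$.

Compute each best response by Chebyshev iteration, started from the player's current point. Reducing its error by a factor $\delta$, in the corresponding norm, takes $O(\sqrt{\kappa_x}\log(1/\delta))$ gradients. This changes the contraction factor by $O_\theta(\delta)$, so a $\delta$ depending only on $\theta$ suffices. Passing to the Euclidean norm multiplies the relative error by $O_\theta(\sqrt{\kappa_x})$. ∎

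### B.3 Proof of Prop. 3

Let $\mu=L/\kappa$ and $K=\{\mu+\lambda:|\lambda|\le L,\ |\arg\lambda|\le\theta\}$. Let $g_K$ be the Green's function of the complement of $K$, with pole at infinity.

Since $K$ contains $[\mu,\mu+L]$, we have $g_K\le\log(3+\sqrt{10})<2$ on the disc of center $\mu$ and radius $L$. The part of this disc outside $K$ is a sector of opening $2\pi-2\theta$, and $g_K$ vanishes on its straight sides. Seen from $0$, its arc has harmonic measure at most $\frac4\pi\kappa^{-\pi/(2\pi-2\theta)}$. Hence $g_K(0)\le3\kappa^{-\pi/(2\pi-2\theta)}$.

By the Bernstein–Walsh inequality, every real polynomial $p$ of degree at most $N$ with $p(0)=1$ has $\max_K|p|\ge e^{-Ng_K(0)}$. The minimax theorem and Carathéodory's theorem give finitely many points $\mu+\lambda_j\in K$ and probabilities $\pi_j$ such that, for all these $p$,
$$\sum_j\pi_j|p(\mu+\lambda_j)|^2\ge e^{-2Ng_K(0)} .$$
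Take $f=\sum_j\big[\frac12\Re\lambda_j\,(x_j^2-y_j^2)+\Im\lambda_j\,x_jy_j\big]$, plus a linear term that places the equilibrium at $(x_j^*,y_j^*)=(\sqrt{\pi_j},0)$. For the methods considered, $z^*-z_N=p(\nabla v)z^*$ for one such $p$. Its squared norm is the sum above, and $\|z^*\|=1$. ∎

### B.4 Proof of Thm. 1

**The game.** By scaling, take $L=50$. For $x,y\in[0,\infty)^n$ and $2\le j\le n-1$, put
$$p_j=3x_j-2x_{j+1}-x_{j-1},\qquad q_j=3y_j-2y_{j+1}-y_{j-1}.$$
With $\psi(s,t)=s_+^at^b$ as in (4), define
$$g(x,y)=\sum_{j=2}^{n-1}\big[\psi(p_j,y_j)-\psi(q_j,x_j)\big]+\frac{\sigma_x}2\|x\|^2-\frac{\sigma_y}2\|y\|^2+\ell(x_1,x_2,y_1,y_2).\tag{9}$$
The numbers $\sigma_x,\sigma_y\ge0$ and the linear function $\ell$ are chosen below. The function $g$ is continuous and convex–concave on the orthant. We take $f$ to be its envelope with parameter $L$.

**The angle.** For $s,t>0$,
$$\psi_{ss}=ac\,s^{a-2}t^b,\qquad\psi_{tt}=-bc\,s^at^{b-2},\qquad\psi_{st}=ab\,s^ct^{-c}.$$
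Thus $\psi_{st}^2=\tan^2\theta\;\psi_{ss}|\psi_{tt}|$. The gradient of $\psi$ vanishes for $s\le0$ and is absolutely continuous along segments in $\{t>0\}$. So $\psi$ satisfies (2) on $\{t>0\}$. By a limit, it satisfies (2) on
$$\mathcal D=\{t>0\}\cup\{s\le0,\ t=0\},$$
with zero partial derivatives on the second set.

At $z(Z)$, every pair $(p_j,y_j)$ lies in $\mathcal D$. Otherwise $p_j>0=y_j$, and increasing $y_j$ would improve the maximizer's objective at an infinite rate. The same holds for $(q_j,x_j)$.

The optimality conditions now express $\hat F(Z)$ as a sum of the vector fields of the terms in (9) and a normal vector to the orthant. Each summand satisfies (2). By Lem. 1, $f$ has angle $\theta$.

**One query reveals three coordinates.** Let $E_k\subset\mathbb R^n$ be the span of the first $k$ coordinate vectors.

**Lemma 4.** *If $k\ge2$ and $Z\in E_k\times E_k$, then $z(Z)\in E_{k+3}\times E_{k+3}$.*

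*Proof.* We may assume $k+3<n$. Write $z(Z)=(x,y)$ and set
$$m_j=\max(x_j,y_j),\qquad A_j=a(p_j)_+^c\,y_j^b,\qquad B_j=a(q_j)_+^c\,x_j^b .$$
Quantities with an index outside their range are zero. For $j>k$, stationarity under rescaling of $x_j$ or of $y_j$ gives
$$(L+\sigma_x)x_j^2+x_j(3A_j-2A_{j-1}-A_{j+1})=b\,\psi(q_j,x_j),\tag{10}$$
$$(L+\sigma_y)y_j^2+y_j(3B_j-2B_{j-1}-B_{j+1})=b\,\psi(p_j,y_j).\tag{11}$$
Since $p_j,q_j\le3m_j$, we have $A_j,B_j\le6m_j$, and both right sides are at most $9m_j^2$. The equation of the larger coordinate yields
$$50m_j\le12m_{j-1}+6m_{j+1}+9m_j .$$
Backward induction from $m_{n+1}=0$ gives
$$m_j\le m_{j-1}/3\qquad(j>k).\tag{12}$$
Consequently, for $j\ge k$,
$$y_j=m_j\ \Rightarrow\ q_{j+1}\le0,\qquad\qquad x_j=m_j\ \Rightarrow\ p_{j+1}\le0 .\tag{13}$$

If $m_{k+2}=0$, the lemma follows from (12). Otherwise assume, by symmetry, that $y_k=m_k$. Then $B_{k+1}=0$. If also $y_{k+2}=m_{k+2}$, then (11) and (12) would give $50m_{k+2}\le11m_{k+2}$. Hence $x_{k+2}=m_{k+2}$.

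There is therefore an $i\in\{k,k+1\}$ with $y_i=m_i$ and $x_{i+1}=m_{i+1}$. By (13),
$$B_{i+1}=A_{i+2}=\psi(p_{i+2},y_{i+2})=0 .$$
Regrouping terms gives
$$\sum_{j\ge i+2}y_j(3B_j-2B_{j-1}-B_{j+1})=\sum_{j\ge i+2}B_jq_j+B_{i+2}\,y_{i+1}\ \ge\ a\sum_{j\ge i+2}\psi(q_j,x_j).$$
In the same way,
$$\sum_{j\ge i+3}x_j(3A_j-2A_{j-1}-A_{j+1})\ \ge\ a\sum_{j\ge i+3}\psi(p_j,y_j).$$
Add (11) over $j\ge i+2$ and (10) over $j\ge i+3$. Since $a\ge b$, the last two bounds dominate all the right sides. We obtain $\sum_{j\ge i+2}y_j^2+\sum_{j\ge i+3}x_j^2\le0$. As $i+3\le k+4$, the lemma follows. ∎

**The equilibrium decays slowly.** Let $\bar\mu_x=L\mu_x/(L+\mu_x)$, and define $\bar\mu_y$ likewise. Let $(\bar x,\bar y)$ be the saddle point on the orthant of
$$\bar g=g+\tfrac{\bar\mu_x}2\|x\|^2-\tfrac{\bar\mu_y}2\|y\|^2 .$$
The formula for $\hat F$ shows that the equilibrium of $\mathcal L$ is $x^*=\frac L{L+\mu_x}\bar x$, $y^*=\frac L{L+\mu_y}\bar y$.

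Define $\varrho,h>0$ by $\varrho^2=b\kappa_y/\kappa_x$ and $h^a\varrho^b=\mu_x$. Since $b^{-b/2}\le e^{1/(2e)}$,
$$h=\frac{(50\,b^{-b/2})^{1/a}}{\kappa_\theta}\le\frac{61}{\kappa_\theta}\le\frac16 .$$
So there is $\lambda\in[\frac34,1)$ with
$$h=3-2\lambda-\frac1\lambda=\frac{(1-\lambda)(2\lambda-1)}\lambda .$$
It satisfies $\log(1/\lambda)\le(1-\lambda)/\lambda\le2h$. Put $h'=2/\lambda+\lambda-3=(1-\lambda)(2-\lambda)/\lambda$, so that $h'\ge h$.

Consider the point $x_j=\lambda^j$, $y_j=\varrho\lambda^j$, at which $p_j=hx_j$ and $q_j=hy_j$. For $3\le j\le n-2$, the vector field of the sum in (9) has components $-S_xx_j$ and $-S_yy_j$, where
$$S_x=ah^ch'\varrho^b+bh^a\varrho^a\ \ge\ h^a\varrho^b=\mu_x,$$
$$S_y=ah^ch'\varrho^{-b}+bh^a\varrho^{-a}\ \ge\ b\mu_x\varrho^{-2}=\mu_y .$$
Choose $\sigma_x=S_x-\bar\mu_x\ge0$ and $\sigma_y=S_y-\bar\mu_y\ge0$. Choose $\ell$ so that the gradient of $\bar g$ at this point also vanishes in coordinates $1$ and $2$.

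The remaining gradient lies in coordinates $n-1$ and $n$ and has norm $O(\lambda^n)$. By strong monotonicity, $(\bar x,\bar y)$ is within $O(\lambda^n)$ of the point considered. The constants do not depend on $n$. So for $k=4N+3$ and $n$ large enough,
$$\frac{\operatorname{dist}(x^*,E_k)}{\|x^*\|},\ \frac{\operatorname{dist}(y^*,E_k)}{\|y^*\|}\ \ge\ \frac{\lambda^{4N+3}}2\ \ge\ \frac15e^{-8hN}\ \ge\ \frac15e^{-500N/\kappa_\theta}.\tag{14}$$

**Arbitrary deterministic methods.** The class contains $\mathcal L(U^\top x,V^\top y)$ for all orthogonal $U,V$. We choose them inductively so that the $t$-th query lies in $UE_{4t-1}\times VE_{4t-1}$.

Suppose this holds for the first $t\ge0$ queries. By Lem. 4, their answers depend only on the restrictions of $U$ and $V$ to $E_{4t+2}$. These answers determine the next query. Keeping the restrictions fixed, we can modify $U$ and $V$ so that the next query lies in $UE_{4t+3}\times VE_{4t+3}$. Treat the output as query $N+1$ and apply (14). ∎

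### B.5 Proof of Thm. 2

**Parameters.** Let $K=32/c^4$ and
$$\nu'=\frac{\log(K\kappa_y)}{\log(K^4\kappa_x)}\in(0,\tfrac14].$$
Write $k=\tan\varphi$ and $\delta=\arctan(rk)$. By the intermediate value theorem, some $\varphi\in(0,\pi\nu']$ satisfies $\varphi=\nu'(\pi-\delta)$, that is, $\alpha_y=\nu'\alpha_x$. Set $\tau=(K^4\kappa_x)^{1/\alpha_x}$. Then $\tau^{\alpha_y}=K\kappa_y$, and
$$\tau^2=K^4\kappa_x\,(K\kappa_y)^{\delta/\varphi},\qquad\frac\delta\varphi\le r\,\frac{\tan\varphi}\varphi\le r\Big(1+\frac{\varphi^2}2\Big)\le r(1+5\nu'^2).$$
The function $(s,t)\mapsto s^3/t^2$ is convex and homogeneous of degree one, hence subadditive. Therefore $\nu'^2\log(K\kappa_y)\le\nu^2\log\kappa_y+\frac1{16}\log K$. This gives the stated bound on $\tau$.

We also have $G_x(1/\tau)\ge\tau^{\alpha_x}/2$ and $G_y(1/\tau)\ge\tau^{\alpha_y}/2$. Hence
$$\eta_x,\eta_y\le\frac{c^4}{16L}.\tag{15}$$

**An inequality for sequences.** Let $q=\sqrt\rho$, so that $1-q\ge1/(2\tau)$. We identify convolution operators on $\ell^2(\mathbb Z)$ with their Fourier symbols. Let $\zeta=1-qe^{-i\omega}$, so that $(\zeta Z)_t=Z_t-qZ_{t-1}$. Define $M=\operatorname{diag}(M_x,M_y)$ by
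$$M_x=\zeta+rk|\zeta|+\frac{|\zeta|^2}c,\qquad M_y=\bar\zeta+k|\zeta|+\frac{|\zeta|^2}c .$$
Both symbols have real part at least $1-q$. Both have modulus at most $4|\zeta|/c$, since $k\le1$. Put $d=c^2/L$.

**Lemma 5.** *For $Z\in\ell^2(\mathbb Z)$, let $V_t=q^{-t}\big(F(z^*+q^tZ_t)-F(z^*)\big)$. Then $\langle V,MZ\rangle\ge d\,\|\zeta V\|^2$.*

*Proof.* Translate and subtract an affine function from $f$, so that $z^*=0$, $f(0)=0$ and $F(0)=0$. Write $Z=(X,Y)$, $V=(U,W)$, $z_t=q^tZ_t$ and $f_t=f(z_t)$. Smoothness makes all the sums below converge.

Convexity and concavity give $f_t\le f(0,y_t)+\langle u(z_t),x_t\rangle\le\langle u(z_t),x_t\rangle$. Insert this bound and (7) into the telescoping identity
$$0=\sum_tq^{-2t}\big[q^2(f_t-f_{t-1})+(1-q^2)f_t\big].$$
The result is
$$0\le\langle U,\zeta X\rangle+\langle W,\bar\zeta Y\rangle+\frac b{2c}\langle V,|\zeta|^2Z\rangle .\tag{16}$$
Summing (8) for the pairs $z_{t-1},z_t$ with weights $q^{-2(t-1)}$ gives
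$$d\,\|\zeta V\|^2\le\langle V,|\zeta|^2Z\rangle .\tag{17}$$

Next, sum $rP_x+P_y\ge0$ for the pairs $z_{t-j},z_t$ with weights $q^{j-2t}$. This gives
$$r\langle U,\Lambda_jX\rangle+\langle W,\Lambda_jY\rangle\ge0,\qquad\Lambda_j=q^j+q^{-j}-2\cos j\omega .$$
Let $\beta(s)=q(s+1/s)/(1+q^2)$, so that $\beta(q)=1$. The binomial series provides $c_m\ge0$ with $\sum_mc_m=1$ and
$$|\zeta|=\sqrt{1+q^2}\sqrt{1-\beta(e^{i\omega})}=\sqrt{1+q^2}\sum_{m\ge1}c_m\big(\beta(q)^m-\beta(e^{i\omega})^m\big).$$
The series converges uniformly, and each term is a nonnegative combination of the $\Lambda_j$. Hence
$$0\le r\langle U,|\zeta|X\rangle+\langle W,|\zeta|Y\rangle .\tag{18}$$
Add (16), $k$ times (18), and $\frac a{2c}$ times (17). Since $\frac{a+b}{2c}=\frac1c$ and $\frac a{2c}\ge1$, the lemma follows. ∎

**The phase condition.** Let $G=\operatorname{diag}(\eta_xG_x(\zeta),\eta_yG_y(\zeta))$. We claim that both diagonal entries satisfy
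$$\Re(MG)\ge-\tfrac d2|\zeta|^2 .\tag{19}$$
By conjugate symmetry, take $\omega\in[0,\pi]$, so that $\chi=\arg\zeta\in[0,\pi/2)$. For $s\ge0$, put $\vartheta(s)=\arg(1+se^{i\chi})$. Its derivative $\sin\chi/|1+se^{i\chi}|^2$ is nonnegative and nonincreasing. Thus $\vartheta$ is nondecreasing and subadditive. Also $\vartheta(s)\le\arctan s$.

The argument of $M_x\zeta^{-\alpha_x}(1+\zeta/c)$ is
$$-(\alpha_x-1)\chi-\vartheta(rk+|\zeta|/c)+\vartheta(|\zeta|/c).$$
It is at most $0$ and at least $-(\alpha_x-1)\frac\pi2-\delta=-\frac\pi2$.

For the second player, $M_y=|\zeta|(e^{-i\chi}+k+|\zeta|/c)$ has argument in $[\varphi-\frac\pi2,0]$, and $\zeta^{-\alpha_y}$ has argument in $[-\varphi,0]$.

So the first terms of $G_x$ and $G_y$ contribute nonnegative real parts to $MG$. By (15), each remaining term has modulus at most
$$\frac{4|\zeta|}c\cdot\frac{c^4}{16L}\cdot\frac{2|\zeta|}c=\frac d2|\zeta|^2 .$$
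This proves (19).

**Convergence.** For the iterates (6) and $t\ge0$, set $Z_t=q^{-t}(z_t-z^*)$ and $V_t=q^{-t}(F(z_t)-F(z^*))$. Set both to zero for $t<0$. The choice of $\eta_x$ gives $x^*=-\eta_x\sum_jg_j^x\,u(z^*)$, and similarly for $y^*$. Therefore
$$Z=-GV+D,\qquad D_t=q^{-t}\sum_{j>t}\big(\eta_xg_j^x\,u(z^*),\ \eta_yg_j^y\,w(z^*)\big)\quad(t\ge0),$$
with $D_t=0$ for $t<0$. We have $0\le g_j^x,g_j^y\le C_\theta\,j\rho^j$ and $\|(\eta_xu(z^*),\eta_yw(z^*))\|\le2\|z^*\|$. Hence
$$\|D\|\le C_\theta\sum_jj^2q^j\,\|z^*\|\le C_\theta\tau^3\|z^*\| .$$

We do not yet know that $Z\in\ell^2$, so fix a horizon $T$. An *extension* of a sequence is an $\ell^2$ sequence that agrees with it for $t\le T$. Since $\Re M\ge1-q$, the compressions of $M$ and $M^*$ to the times $t>T$ are invertible. We can therefore choose first an extension $V'$ of $V$, and then an extension $Z'$ of $Z$, such that
$$(M^*V')_t=0,\qquad(MZ'-2d|\zeta|^2V')_t=0\qquad(t>T).$$

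By the second condition, $V'$ maximizes the concave function
$$\tilde V\mapsto\langle\tilde V,MZ'\rangle-d\|\zeta\tilde V\|^2$$
over the extensions of $V$. Lem. 5, applied to $Z'$, provides an extension at which this function is nonnegative. So it is nonnegative at $V'$.

By the first condition, $\langle M^*V',Z'\rangle$ depends only on the entries of $Z'$ with $t\le T$. Those entries agree with $-GV'+D$, because $G$ is causal. Using (19),
$$d\|\zeta V'\|^2\le\langle M^*V',-GV'+D\rangle\le\frac d2\|\zeta V'\|^2+\frac4c\|\zeta V'\|\,\|D\| .$$
Since $|\zeta|\ge1/(2\tau)$, we get $\|V'\|\le C_\theta L\tau\|D\|$ and $\|G\|\le C_\theta\tau^2/L$. Thus
$$\|Z_T\|\le\|GV'\|+\|D\|\le C_\theta\tau^6\|z^*\| .$$
Multiplying by $q^T\le e^{-T/(2\tau)}$ completes the proof. ∎

### B.6 Proof of Thm. 3 and Cor. 2

We first show that best responses are accurate over a long range of condition numbers.

**Lemma 6.** *There is a universal $c_0>0$ with the following property. Let $Q\ge3$ and $\theta^2\log Q\le c_0$. Let $f$ have angle $\theta$, a $Q\sigma$-Lipschitz gradient, and $\nabla f(0)=0$. For a linear function $\ell$, let $\bar z$ be the equilibrium of*
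$$\mathcal L=f+\tfrac\sigma2\|x\|^2-\tfrac\sigma2\|y\|^2+\ell ,$$
*and put $R=\|\nabla\ell\|/\sigma$. Then $z_1=(\arg\min\mathcal L(\cdot,0),\ \arg\max\mathcal L(0,\cdot))$ satisfies $\|z_1-\bar z\|\le10^{-4}R$.*

*Proof.* The case $R=0$ is trivial. Normalize $\sigma=R=1$ and $f(0)=0$. Then $\|z_1\|,\|\bar z\|\le1$, and $f(x,0)\ge0\ge f(0,y)$ for all $x,y$. Convexity, concavity and the optimality conditions give
$$f(\bar x,0)-f(0,\bar y)\le\langle F(\bar z),\bar z\rangle\le1,\qquad f(x_1,0)\le1,\qquad f(0,y_1)\ge-1 .$$

Fix a small universal $\varepsilon>0$, and let $g(s,t)=f(sx_1,t\bar y)$. This function has angle $\theta$, and $|g_s|,|g_t|\le2Q$ on $[0,1]^2$. Applying (2) to $(s,t)$ and the origin gives $tg_t\le rsg_s$ and $rtg_t\le sg_s$. Integrating along the curves on which $st^r$ or $s^rt$ is constant, we get for $\delta\in(0,1]$
$$g(s\delta,t\delta^{-r})\le g(s,t)\le g(s\delta^{-r},t\delta).\tag{20}$$

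Take $\delta=\varepsilon/Q$ and $\lambda=\delta^r$. If $c_0$ is small enough, then $\lambda\ge1-\varepsilon$ and $\tan\theta\le\varepsilon^2$. For $s,t\in[0,\lambda]$, (20) yields
$$-t/\lambda-2\varepsilon\le g(0,t/\lambda)-2\varepsilon\le g(s,t)\le g(s/\lambda,0)+2\varepsilon\le g(1,0)+2\varepsilon .\tag{21}$$
In particular, $|g|\le2$ on $[0,\lambda]^2$.

Let $m=1-2\varepsilon$. Convexity and concavity give $|g_s|,|g_t|\le4/\varepsilon$ on $[\varepsilon,m]^2$. Integrate $g_{st}$ over this square, and use Prop. 1 and the Cauchy–Schwarz inequality:
$$g(m,m)-g(m,\varepsilon)-g(\varepsilon,m)+g(\varepsilon,\varepsilon)\le\tan\theta\Big(\iint g_{ss}\iint|g_{tt}|\Big)^{1/2}\le8\varepsilon .$$
By (21), $g(m,\varepsilon)\le g(1,0)+2\varepsilon$ and $g(\varepsilon,\varepsilon)\ge-4\varepsilon$. By convexity, $g(\varepsilon,m)\le g(0,m)+4\varepsilon$. With $m'=m^{1+r}$, one more application of (20) gives
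$$f(m'x_1,\bar y)\le g(m,m)\le f(x_1,0)+f(0,m\bar y)+18\varepsilon .$$

The other terms of $\mathcal L$ are separable and 2-Lipschitz in each variable on the unit ball. Since $1-m'\le4\varepsilon$ and $y_1$ maximizes $\mathcal L(0,\cdot)$,
$$\mathcal L(m'x_1,\bar y)\le\mathcal L(x_1,0)+\mathcal L(0,y_1)+30\varepsilon .$$
Exchanging the players gives
$$\mathcal L(\bar x,m'y_1)\ge\mathcal L(x_1,0)+\mathcal L(0,y_1)-30\varepsilon .$$
By strong convexity and concavity,
$$\tfrac12\|m'z_1-\bar z\|^2\le\mathcal L(m'x_1,\bar y)-\mathcal L(\bar x,m'y_1)\le60\varepsilon .$$
Thus $\|z_1-\bar z\|\le\sqrt{120\varepsilon}+4\varepsilon$, which is at most $10^{-4}$ for small $\varepsilon$. ∎

**The recursion.** Let $k=\lfloor c_0/(\theta^2\log16)\rfloor$ and $Q=16^k$. Choose $\theta_0$ small enough that $k\ge4$. Put $\mu=L/\kappa$ and $\sigma_j=16^{n-j}\mu$, where $n$ is chosen so that $\sigma_0\in[2L,32L)$.

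We construct routines $\mathcal A_j$. The input is a vector $e$ and a point $z$. If $\bar z$ solves $F(\bar z)+\sigma_j\bar z=e$, the output $z^+$ must satisfy
$$\|F(z^+)+\sigma_jz^+-e\|\le\tfrac12\sigma_j\|z-\bar z\| .\tag{22}$$
We call the left side the *residual*. By strong monotonicity, (22) also halves the distance to $\bar z$.

For $j\le0$, two iterations of $z\leftarrow(e-F(z))/\sigma_j$ achieve (22). For $j\ge1$, write $\sigma=\sigma_j$. We use two operations.

*From distance to residual.* Let $\|z-\bar z\|=R$. Apply $\mathcal A_{j-1}$, starting at $z$, to the equation
$$F(z')+16\sigma z'=e+15\sigma z .$$
Its solution is a proximal step from $z$ for a monotone operator that vanishes at $\bar z$, so it lies within $R$ of $z$. The output therefore lies within $\frac32R$ of $z$, and has residual at most $8\sigma R$ for this equation. Its residual for the original equation is at most $8\sigma R+15\sigma\cdot\frac32R\le31\sigma R$.

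*From residual to distance.* Let $z$ have residual $\sigma R$. Translate $z$ to the origin and subtract the tangent affine function from $f$. The equation now describes the equilibrium of $f+\frac\sigma2\|x\|^2-\frac\sigma2\|y\|^2+\ell$, with $\nabla f(0)=0$ and $\|\nabla\ell\|=\sigma R$.

Replace $f$ by its envelope $\hat f$ with parameter $Q\sigma$, and let $\hat z$ be the new equilibrium. Monotonicity gives $\|\hat F(\hat z)\|\le\sigma R$. The point $\hat z-\hat F(\hat z)/(Q\sigma)$ then has residual at most $\sigma R/Q$ for the original equation. Hence $\|\hat z-\bar z\|\le2R/Q$.

By Lem. 1, Lem. 6 applies to $\hat f$. Compute its two best responses one after the other, to total accuracy $10^{-4}R$. The resulting point lies within
$$2\cdot10^{-4}R+2R/Q\le R/2000$$
of $\bar z$.

Each best response is a minimization problem with condition number at most $Q+1$ and initial gap at most $\sigma R^2/2$. By Lem. 3, it takes $O(\sqrt Q)$ gradients of $\hat f$, each with error at most a small constant times $\sigma R/\sqrt Q$. All query points $p$ have norm $O(R)$. Computing $\hat F(p)=Q\sigma(p-z(p))$ means solving an equation of level $j-k$, whose solution lies within $\|p\|$ of $p$. So $O(\log Q)$ calls to $\mathcal A_{j-k}$ give the required accuracy.

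The routine $\mathcal A_j$ applies the first operation, then the second, then the first again. Its final residual is at most $\frac{31^2}{2000}\sigma\|z-\bar z\|$, which proves (22).

**The cost.** If $\mathcal A_j$ uses at most $N_j$ gradients, then $N_j=2$ for $j\le0$, and
$$N_j\le2N_{j-1}+Ck4^kN_{j-k}\qquad(j\ge1).$$
Let $\beta=4(2Ck)^{1/k}$. Then $2/\beta+Ck4^k/\beta^k\le1$, so induction gives $N_j\le2\beta^{j+k}$ for $j\ge-k$. Since $16^n\le32\kappa$,
$$N_n=O_\theta\big(\kappa^{\log\beta/\log16}\big),\qquad\frac{\log\beta}{\log16}=\frac12+O\Big(\frac{\log k}k\Big)=\frac12+O\big(\theta^2\log(1/\theta)\big).$$
Running $\mathcal A_n$ with $e=0$ a total of $\lceil\log_2(1/\epsilon)\rceil$ times proves Thm. 3. ∎

**Proof of Cor. 2.** The lower bound follows from Thm. 1 and $r\ge\theta^2/4$. If $\kappa_y\le\kappa_x^{1/4}$, the upper bound follows from Thm. 2. Otherwise, move the term $-\frac12(\mu_y-\mu_x)\|y\|^2$ into $f$. This preserves the angle and places the game in $\mathcal G(\theta,2\kappa_x,2\kappa_x)$. Apply Thm. 3 and use $\kappa_x<\kappa_y^4$. ∎
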